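\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Threshold at Half an Integration for the Coherence of Additive Ordinary Differential Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider selecting the regulators of a variable in an additive ordinary differential equation from a single time course. Chen, Shojaie and Witten integrate the equation and apply a group lasso. Their theory needs the integrated regressors of different variables to stay far from collinear as the basis grows. We determine how much integration is compatible with this requirement. After integration of order $\gamma\in(1/2,1]$, any $p$ generic trajectories include two whose maximal correlation is $1-O\{(\log p/p)^{2\gamma-1}\}$. For generic trajectories, therefore, the design conditions of Chen et al.\ allow only a bounded number of regulators in the whole network, even after standardization. For $\gamma\in(0,1/2]$ and every $p$, we construct an open set of candidate trajectories, each with $O(\log^2p)$ turning points, on which all maximal correlations are below any prescribed level. We also give three candidates for which, with exact data and an unrestricted basis, full integration selects the wrong regulators at every value of the tuning parameter, while half an integration selects the right ones.
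\end{abstract}

\section{INTRODUCTION}

Additive ordinary differential equations (ODEs) are a standard tool for inferring regulatory networks from time-course data. Each equation of such a system has the form
\begin{equation}\label{model}
Z'(t)=a_0+\sum_{k\in S}f_k(X_k(t)),\qquad t\in[0,1].
\end{equation}
Here $Z$ is the response, $X_1,\dots,X_p$ are the trajectories of its candidate regulators, and the functions $f_k$ are unknown. The goal is to recover $S$ from noisy measurements at $n$ time points.

One can match the two sides of \eqref{model} directly, or integrate them first. Chen, Shojaie and Witten (2017) take the second route in their method GRADE, which avoids estimating $Z'$. They state that it recovers networks whose size is exponential in a power of $n$, under eigenvalue and irrepresentability conditions borrowed from the lasso literature. In regression, such conditions are supported by the example of independent covariates. In an ODE, all covariates lie on one curve, and it is not clear that any curve satisfies them.

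In this paper, we treat the order of integration $\gamma$ as a continuous parameter and show that there is a threshold at $\gamma=1/2$. Above it, no open set of trajectories keeps the correlations between regressors bounded away from one uniformly in $p$ and in the size of the basis. For $0<\gamma\le1/2$, open sets with arbitrarily small correlations exist for every $p$. Openness matters because the trajectories must be estimated.

The obstruction comes from turning points. A trajectory lingers when it turns, so a narrow bump $f$ at the level of a peak makes $\int_0^tf(X(u))\,du$ look like a step at the time of that peak. Two variables that turn at nearby times then have nearly identical regressors. The derivative of a step is a point mass, which belongs to the Sobolev space $H^{-\gamma}$ exactly when $\gamma>1/2$. Most of our work goes into the converse: once point masses are excluded, the correlations can be made small for all $f$ simultaneously, and they stay small under perturbation.

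Our lower bound applies to any generic curves, whether or not they solve a closed system. In our constructions, the candidates are inputs to \eqref{model}, and we do not require them to regulate one another.

Section~\ref{review} reviews earlier work, and Section~\ref{approach} introduces a family of criteria indexed by $\gamma$. Section~\ref{theory} contains the main results. Section~\ref{examples} compares the criteria on two examples, and Section~\ref{discussion} discusses limitations. Proofs are in the appendices.

\section{LITERATURE REVIEW}\label{review}

\subsection{Notation}

Let $e_m(t)=\sqrt2\sin(\pi mt)$, and let $(h,\phi)$ denote $\int_0^1h\phi\,dt$ and its extension by duality. For $z\in[-1,1]$, let $H^z$ be the Hilbert space with norm
\[
\|h\|_z^2=\sum_{m\ge1}(\pi m)^{2z}|(h,e_m)|^2 .
\]
Then $H^0=L^2$, and $H^{-z}$ is dual to $H^z$. Elements of $H^1$ vanish at the endpoints and satisfy $\|\phi\|_1=\|\phi'\|_0$. Also,
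\[
\|h\|_{-1}=\min_{c\in\mathbb R}\Big\|\int_0^{\,\cdot}h(u)\,du-c\Big\|_0 .
\]
Thus $\|h\|_{-\gamma}$ measures $h$ after integration of order $\gamma$. We write $\Pi$ for the orthogonal projection in $H^{-\gamma}$ that removes the constant function, and $\delta_c$ for a unit point mass at $c$. Constants $C$ and $c$ may change from line to line, and subscripts show what they depend on.

\subsection{Methods for additive ODEs}

Henderson and Michailidis (2014) and Wu et al.\ (2014) expand each $f_k$ in a basis $\psi=(\psi_1,\dots,\psi_M)^T$ and regress an estimate of $Z'$ on the groups $\psi(X_k)$. Building on Dattner and Klaassen (2015), Chen et al.\ (2017) instead regress the measurements of $Z$ on $1$, $t$ and the groups $\Psi_k(t)=\int_0^t\psi(X_k(u))\,du$, with a standardized group lasso penalty. Integrated bases remain in use (Niranda et al., 2026). Dai and Li (2022) combine the integrated loss with a reproducing kernel penalty; we do not analyze that penalty.

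\subsection{Conditions on the design}

Near-collinearity between functions of different covariates is called concurvity (Buja et al., 1989). For two covariates it is measured by maximal correlation (R\'enyi, 1959). Guo and Zhang (2019) bound it for designs with a latent Gaussian structure, which does not cover covariates on a curve.

For differential equations, Kang et al.\ (2019) and Gallo et al.\ (2026) relate recovery to the conditioning of a fixed finite dictionary. Qiu et al.\ (2021) and Casolo et al.\ (2026) study identifiability of linear systems from one trajectory, and Sch\"otz and Siebel (2024) give minimax lower bounds for estimating a vector field. We know of no earlier result that decides whether integrated additive designs can be well conditioned uniformly in $M$.

It is classical that integrating random time series creates spurious correlation (Granger and Newbold, 1974). The effect studied here is deterministic and is caused by the freedom to choose $f_k$.

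\section{PROPOSED APPROACH}\label{approach}

We first observe that the conditions of Chen et al.\ (2017) need to be rescaled. Their supplement assumes that $\psi_1(X_k),\dots,\psi_M(X_k)$ are orthonormal in $L^2[0,1]$. Bessel's inequality then gives $\|\Psi_k(t)\|_2^2\le t$. Taking the trace, we find that
\begin{equation}\label{trace}
\Lambda_{\min}\Big(\int_0^1\Psi_k\Psi_k^T\,dt\Big)\le\frac1{2M}.
\end{equation}
Their Assumption~4 bounds this eigenvalue below by a constant, whereas their Theorem~2 lets $M\to\infty$. As written, these hypotheses are incompatible.

This defect alone says little about GRADE, which depends only on the span of each group. We therefore work with spans. For $\gamma\in[0,1]$ and a nonconstant continuous $X_k$, let
\[
V_\gamma(X_k)=\text{closure in }H^{-\gamma}\text{ of }\{\Pi f(X_k):f\text{ continuous}\}.
\]
The \emph{coherence} of $X=(X_1,\dots,X_p)$ is
\[
\rho_\gamma(X)=\max_{k\ne l}\ \sup\big\{\langle u,v\rangle_{-\gamma}:\ u\in V_\gamma(X_k),\ v\in V_\gamma(X_l),\ \|u\|_{-\gamma}=\|v\|_{-\gamma}=1\big\}.
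\]
Thus $\rho_0$ is the largest ordinary maximal correlation. Likewise, $\rho_1$ is the large-$M$ limit of the largest canonical correlation between two groups $\Psi_k$, after $1$ and $t$ are regressed out.

Given smoothing estimates $\hat Z$ and $\hat X$, consider the criterion
\begin{equation}\label{crit}
\operatorname*{minimize}_{v_k\in V_\gamma(\hat X_k)}\quad\frac12\Big\|\Pi\hat Z'-\sum_{k=1}^pv_k\Big\|_{-\gamma}^2+\lambda\sum_{k=1}^p\|v_k\|_{-\gamma},
\end{equation}
and let $\hat S=\{k:v_k\ne0\}$ at a minimizer. This is derivative matching when $\gamma=0$ and GRADE when $\gamma=1$, both in continuous time and with an unrestricted basis.

\begin{remark}
GRADE does not regress $1$ and $t$ out of the groups before penalizing them. With an unrestricted basis this makes no difference, provided that $X_k\in C^2$ and $X_k'\ne0$ wherever $X_k=X_k(0)$. To see this, let $G$ be a smooth bump of height one centered at $X_k(0)$. As its width shrinks,
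\[
\int_0^tG'(X_k)\,du=\Big[\frac{G(X_k)}{X_k'}\Big]_0^t+\int_0^t\frac{G(X_k)X_k''}{(X_k')^2}\,du\longrightarrow-\frac1{X_k'(0)}\quad\text{in }L^2 .
\]
So the closed span of each group contains $1$ as well as $t$, and the penalty is smallest when these components are removed. Without the projection, any two such groups would have canonical correlation one.
\end{remark}

\section{THEORETICAL PROPERTIES}\label{theory}

\subsection{More than half an integration}

\begin{definition}
A function $X_k\in C^3[0,1]$ is \emph{generic} if the zeros of $X_k'$, called its \emph{turning points}, are simple and lie in $(0,1)$, and if $X_k$ takes distinct values at its turning points and the two endpoints.
\end{definition}

Generic functions form an open dense subset of $C^3[0,1]$. We place no restriction on the number of turning points.

\begin{theorem}\label{lower}
Let $1/2<\gamma\le1$ and $p\ge4$. If $X_1,\dots,X_p$ are generic, then
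\[
1-\rho_\gamma(X)^2\le C_\gamma\Big(\frac{\log p}{p}\Big)^{2\gamma-1}.
\]
\end{theorem}

Theorem~\ref{lower} shows that rescaling does not restore the high-dimensional theory of GRADE. Consider a system in which variable $j$ has the set of regulators $S_j$, and let $s=\max_j|S_j|$. Regress $1$ and $t$ out of each $\Psi_k$, orthonormalize within each group, and let $\Gamma$ be the resulting Gram matrix. The design conditions in Assumptions 4--6 of Chen et al.\ (2017) then require, for each nonempty $S_j$,
\begin{equation}\label{csw}
C_{\min}I\preceq\Gamma_{S_jS_j}\preceq C_{\max}I,\qquad
\max_{k\notin S_j}\|\Gamma_{kS_j}\Gamma_{S_jS_j}^{-1}\|_2<\frac14\sqrt{\frac{C_{\min}}{sC_{\max}}}.
\end{equation}

\begin{corollary}\label{bounded}
Suppose that the trajectories are generic and that, as $M\to\infty$, the basis approximates every continuous function uniformly on their ranges. Let $p_0=|\bigcup_jS_j|\ge4$. If \eqref{csw} holds for arbitrarily large $M$ with the same $C_{\min}>0$, then $p_0/\log p_0\le C/C_{\min}$.
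\end{corollary}

The case $\gamma=1$ also constrains every other method, because it is the geometry of the likelihood. Define the \emph{integrated effect} of a sole regulator as the $L^2$ distance from $Z$ to the affine functions.

\begin{corollary}\label{testing}
Let $X_1,\dots,X_p$ be generic and known, with $p\ge4$. Suppose that $Z(i/n)$, $i=1,\dots,n$, is observed with independent $N(0,\sigma^2)$ errors, where $n\ge n_0(X)$. For every $\tau>0$ there are two models \eqref{model}, with different sole regulators, polynomial $f_k$ and integrated effect $\tau$, such that any test between them with both error probabilities below $1/4$ requires
\[
n\tau^2/\sigma^2\ge c\,p/\log p .
\]
\end{corollary}

The next result concerns the estimator itself. An irrelevant variable that turns often enough prevents correct selection, however small its oscillations are.

\begin{theorem}\label{fail}
Let $1/2<\gamma\le1$ and $p=3$. Suppose that \eqref{model} holds with $S=\{1,2\}$ and continuous $f_k$, that $u_k=\Pi f_k(X_k)\ne0$ for $k=1,2$, and that $\rho_\gamma(X_1,X_2)\le\rho<1$. Let $X_3$ be generic, with a turning point in every subinterval of length $h$, where
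\begin{equation}\label{mesh}
h^{\gamma-1/2}\|Z'\|_{L^1}<c_{\gamma,\rho}\min_{k=1,2}\|u_k\|_{-\gamma}.
\end{equation}
Then, with exact inputs $\hat Z=Z$ and $\hat X=X$, there is no $\lambda>0$ for which \eqref{crit} has a minimizer with support $S$.

The conclusion persists for all large $M$ if each $V_\gamma(X_k)$ is replaced by the $M$th member of an increasing sequence of finite-dimensional subspaces with dense union, provided that those for $k=1,2$ contain $u_k$.
\end{theorem}

\subsection{At most half an integration}

Our construction starts from frequency-modulated oscillations $X_k^0=\cos\theta_k$. Call a positive function $a\in C^2[0,1]$ \emph{$L$-regular} if $|(\log a)'|\le L$ and $|(\log a)''|\le L^2$.

\begin{assumption}\label{slow}
For some $L\ge1$ and $\kappa\in(0,1]$, each frequency $\omega_k=\theta_k'$ is $L$-regular and satisfies $\omega_k\ge L^2/\kappa$.
\end{assumption}

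\begin{assumption}\label{position}
The sets $T_k=\{t:\theta_k(t)\in\pi\mathbb Z\}$ are pairwise disjoint and lie in $(0,1)$. For $k\ne l$, the map $\theta_l \bmod 2\pi$ is injective on $T_k$.
\end{assumption}

Assumption~\ref{slow} says that the frequencies change slowly relative to the oscillation. Assumption~\ref{position} can be arranged by replacing $\theta_k$ with $\alpha_k\theta_k+\beta_k$, for almost every choice of $\alpha_k\ge1$ and $\beta_k$. Indeed, given the finite set $T_k$, each requirement on $\theta_l$ excludes only countably many values of $\alpha_l$ or of $\beta_l$. Define
\[
\mu_\gamma=\max_{k\ne l}\frac{(\omega_k^{-\gamma},\omega_l^{-\gamma})}{\|\omega_k^{-\gamma}\|_0\,\|\omega_l^{-\gamma}\|_0}.
\]

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{slow} holds. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] For $0<\gamma\le1$, we have $\rho_\gamma(X^0)\le\mu_\gamma+C\kappa^{1/4}$.
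\item[(b)] If $0<\gamma\le1/2$ and Assumption~\ref{position} also holds, then $\rho_\gamma(X)\le\mu_\gamma+C\kappa^{1/4}$ for every $X$ in some $C^3$ neighborhood of $X^0$.
\end{enumerate}
\end{theorem}

Informally, integration places the energy of every function of $X_k^0$ where $X_k^0$ oscillates slowly, with density proportional to $\omega_k^{-2\gamma}$. Variables that slow down at different times are therefore nearly orthogonal. Assigning the slow periods by an error-correcting code gives the following.

\begin{corollary}\label{many}
For $0<\gamma\le1/2$, $\epsilon\in(0,1)$ and $p\ge2$, there is a nonempty open subset of $C^3([0,1],\mathbb R^p)$ on which $\rho_\gamma\le\epsilon$ and each coordinate has at most $C_{\gamma,\epsilon}\log^2p$ turning points. For $1/2<\gamma\le1$, there is a single design $X^0$ with these two properties.
\end{corollary}

The last statement shows that genericity cannot be dropped from Theorem~\ref{lower}. The design $X^0$ escapes it because all of its peaks have exactly the same height. Taking the infimum over nonempty open sets $U\subset C^3([0,1],\mathbb R^p)$, we obtain the threshold
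\[
\inf_U\ \sup_{X\in U}\rho_\gamma(X)\quad
\begin{cases}
=0\ \text{ for every }p\ge2,&0<\gamma\le1/2,\\
\to1\ \text{ as }p\to\infty,&1/2<\gamma\le1.
\end{cases}
\]

On the open sets of Corollary~\ref{many}, selection is consistent with estimated trajectories and with no truncation of the basis.

\begin{proposition}\label{consistent}
Fix $X$ in a $C^3$-open set on which $\rho_\gamma\le1/(4s)$. Suppose that \eqref{model} holds with $|S|\le s$, where each $f_k$ is Lipschitz and nonconstant on the range of $X_k$. Suppose that $\lambda_n\to0$, that $\hat X\to X$ in $C^3$ in probability, and that
\[
\|\hat Z'-Z'\|_{-\gamma}+\max_k\|\hat X_k-X_k\|_0=o_P(\lambda_n).
\]
Then, with probability tending to one, \eqref{crit} with $\lambda=\lambda_n$ has a unique minimizer, and $\hat S=S$.
\end{proposition}

Since $\|U'\|_{-\gamma}\le\|U\|_0^\gamma\|U'\|_0^{1-\gamma}$, the response error at $\gamma=1/2$ is at most the geometric mean of the errors in estimating $Z$ and $Z'$.

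\section{EXAMPLES}\label{examples}

The first example separates the two estimators on the same data.

\begin{proposition}\label{separate}
There are smooth $X_1,X_2,X_3$ with the following properties for the response $Z'=X_1+X_2$. With $\gamma=1$ and exact inputs, \eqref{crit} does not select $\{1,2\}$ for any $\lambda>0$. With $\gamma=1/2$ and exact inputs, it selects $\{1,2\}$ for all small $\lambda>0$. Moreover, $\rho_{1/2}\le1/8$ near $X$, so Proposition~\ref{consistent} applies to estimated inputs.
\end{proposition}

The second shows that coherence is not monotone in $\gamma$. Both established designs can be nearly degenerate while the one halfway between them is nearly orthogonal.

\begin{proposition}\label{three}
For every $\epsilon>0$, there is a nonempty $C^3$-open set of pairs $(X_1,X_2)$ on which
\[
\rho_0>1-\epsilon,\qquad\rho_{1/2}<\epsilon,\qquad\rho_1>1-\epsilon .
\]
\end{proposition}

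\section{DISCUSSION}\label{discussion}

Integration is usually motivated by its effect on the noise. We have shown that it also changes the design, and that $1/2$ is the largest order in $(0,1]$ at which arbitrarily many regulators can be stably incoherent.

Our results have several limits. The negative results concern large bases, and do not preclude good performance of GRADE with a small one. The effect size in Corollary~\ref{testing} is the integrated effect, which differs from the quantity $f_{\min}$ of Chen et al.\ (2017). We do not quantify the neighborhood in Theorem~\ref{upper}(b), so Proposition~\ref{consistent} keeps $p$ fixed as $n$ grows. We also do not claim that typical trajectories are incoherent at $\gamma=1/2$, or that the rates in $p$ are optimal.

Our candidates solve an additive system driven by a clock $X_0'=1$, but the clock must be left off the list of candidates, since a monotone variable can explain any response. We leave open whether all coordinates of a large closed system can be stably incoherent. We also leave open the case $\gamma=0$, where $\mu_0=1$ and our bound gives nothing.

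\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.
\item Casolo, C., Becker, S. and Kilbertus, N. (2026). Identifiability challenges in sparse linear ordinary differential equations. \emph{ICLR}. arXiv:2506.09816.
\item Chen, S., Shojaie, A. and Witten, D. M. (2017). Network reconstruction from high-dimensional ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 112, 1697--1707. arXiv:1610.03177.
\item Dai, X. and Li, L. (2022). Kernel ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 117. arXiv:2008.02915.
\item Dattner, I. and Klaassen, C. A. J. (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electron. J. Stat.} 9, 1939--1973.
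\item Gallo, M., Anselmi, F. and Lazzari, P. (2026). The dynamics of discoverability: how trajectories and priors shape equation recovery. arXiv:2607.18490.
\item Granger, C. W. J. and Newbold, P. (1974). Spurious regressions in econometrics. \emph{J. Econometrics} 2, 111--120.
\item Guo, Z. and Zhang, C.-H. (2019). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.
\item Henderson, J. and Michailidis, G. (2014). Network reconstruction using nonparametric additive ODE models. \emph{PLoS ONE} 9, e94003.
\item Kang, S. H., Liao, W. and Liu, Y. (2019). IDENT: identifying differential equations with numerical time evolution. arXiv:1904.03538.
\item Niranda, P., McKenney, P. T. and Fu, G. (2026). Reconstruction of enhanced causal omnidirectional network (RECON). arXiv:2607.21833.
\item Qiu, X., Xu, T., Soltanalizadeh, B. and Wu, H. (2021). Identifiability analysis of linear ordinary differential equation systems with a single trajectory. arXiv:2103.05660.
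\item R\'enyi, A. (1959). On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.} 10, 441--451.
\item Sch\"otz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
\item Stein, E. M. (1956). Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.} 83, 482--492.
\item Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. \emph{IEEE Trans. Inform. Theory} 52, 1030--1051.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\item Wu, H., Lu, T., Xue, H. and Liang, H. (2014). Sparse additive ordinary differential equations for dynamic gene regulatory network modeling. \emph{J. Amer. Statist. Assoc.} 109, 700--716.
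\end{list}

\appendix
\section{PROOFS}

\subsection{Outline}

Section~\ref{pflower} proves Theorem~\ref{lower} and its corollaries, and Section~\ref{pffail} proves Theorem~\ref{fail}. Section~\ref{osc} states the oscillatory estimates that we use in Section~\ref{pfupper} to prove Theorem~\ref{upper}. Section~\ref{pfrest} proves the remaining results. The two technical lemmas are proved in Appendix~\ref{pflemmas}.

Unless otherwise marked, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H^{-\gamma}$. We write $V_k=V_\gamma(X_k)$, and $P_k$ for the orthogonal projection onto $V_k$. For $k\ne l$, nonzero $u\in V_k$ and any $v\in V_l$, we have
\begin{equation}\label{sine}
1-\rho_\gamma(X)^2\le\|u-v\|^2/\|u\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{lower} and Corollaries~\ref{bounded} and \ref{testing}}\label{pflower}

\begin{lemma}\label{dirac}
Let $1/2<\gamma\le1$.
\begin{enumerate}
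\item[(i)] $\|\delta_a-\delta_b\|^2\le C_\gamma|a-b|^{2\gamma-1}$ for $a,b\in[0,1]$, and $\|h\|\le C_\gamma\|h\|_{L^1}$.
\item[(ii)] $\|\Pi\delta_a\|^2\ge c\min(a,1-a)^{2\gamma-1}$.
\item[(iii)] If $a$ is a turning point of a generic $X_k$, then $\Pi\delta_a\in V_k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $J=[1/p,1-1/p]$. First suppose that at least $p-1$ trajectories have a turning point in $J$. In the coordinate $\log\{t/(1-t)\}$, the interval $J$ has length at most $2\log p$. Hence two different trajectories have turning points $a,b$ within distance $2\log p/(p-2)$ in this coordinate. It follows that
\[
|a-b|\le C\min(a,1-a)\log p/p .
\]
Now apply Lemma~\ref{dirac} and \eqref{sine} with $u=\Pi\delta_a$ and $v=\Pi\delta_b$.

Otherwise, two trajectories are strictly monotone on $J$. Fix a nonzero smooth $\phi$ supported in $(1/3,2/3)$ with $|\phi|\le1$. For each of the two trajectories there is a continuous $f$ with $|f|\le1$ and $f(X_k)=\phi$ on $J$. Lemma~\ref{dirac}(i) gives $\|f(X_k)-\phi\|\le C_\gamma/p$. Since $\Pi\phi\ne0$, \eqref{sine} yields $1-\rho_\gamma^2\le C_\gamma/p^2$, which suffices.
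\end{proof}

\begin{proof}[Proof of Corollary~\ref{bounded}]
The diagonal blocks of $\Gamma$ are identities, so $C_{\min}\le1$. Let $l\in S_j$ and $k\ne l$. If $k\in S_j$, the eigenvalue bound gives $\|\Gamma_{kl}\|_2\le1-C_{\min}$. If $k\notin S_j$, then $\|\Gamma_{S_jl}\|_2\le\sqrt{C_{\max}}$ gives
\[
\|\Gamma_{kl}\|_2\le\|\Gamma_{kS_j}\Gamma_{S_jS_j}^{-1}\|_2\,\|\Gamma_{S_jl}\|_2\le1/4 .
\]
Letting $M\to\infty$, we find that the $p_0$ regulators have coherence at most $1-3C_{\min}/4$. Apply Theorem~\ref{lower} to them with $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{testing}]
By Theorem~\ref{lower} and polynomial approximation, there are $k\ne l$ and polynomials $f_k,f_l$ such that $\Pi f_k(X_k)$ and $\Pi f_l(X_l)$ are unit vectors in $H^{-1}$ at squared distance at most $C\log p/p$. Use $\tau f_k$ and $\tau f_l$ in the two models. For suitable drifts and initial values, the responses differ by $\tau D$, where $D$ is continuous, does not depend on $\tau$, and satisfies $\|D\|_0^2\le C\log p/p$. By convergence of Riemann sums, the Kullback--Leibler divergence is at most $Cn\tau^2\log p/(p\sigma^2)$ for $n\ge n_0(X)$. Pinsker's inequality finishes the proof.
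\end{proof}

\subsection{Proof of Theorem~\ref{fail}}\label{pffail}

\begin{proof}
Let $y=\Pi Z'=u_1+u_2$. Suppose that $(v_1,v_2,0)$ is a minimizer with $v_1,v_2\ne0$. Put
\[
z_k=v_k/\|v_k\|,\qquad r_k=(u_k-v_k)/\lambda,\qquad r=r_1+r_2 .
\]
The optimality conditions are $P_1r=z_1$, $P_2r=z_2$ and $\|P_3r\|\le1$.

With $a^2=\|r_1\|^2+\|r_2\|^2$, we have
\[
(1-\rho)a^2\le\|r\|^2=\langle r_1,z_1\rangle+\langle r_2,z_2\rangle\le\sqrt2\,a .
\]
So $a$ and $\|r\|$ are at most $C_\rho$. Next, $\|z_1+z_2\|\le b$, where $b=\sqrt{2+2\rho}<2$. Since $\langle r,z_1+z_2\rangle=2$, this gives $\|r\|\ge2/b>1$. It also gives
\[
\|v_1\|+\|v_2\|-\|v_1+v_2\|\ge(2-b)\min_k\|v_k\| .
\]
Because $y=v_1+v_2+\lambda r$ and $\|u_k\|\le\|v_k\|+\lambda a$, it follows that
\begin{align*}
\langle r,y\rangle-\|y\|&\ge\|v_1\|+\|v_2\|-\|v_1+v_2\|+\lambda\|r\|(\|r\|-1)\\
&\ge(2-b)\min_k\|v_k\|+(2/b-1)\lambda\ \ge\ c_\rho\min_k\|u_k\| .
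\end{align*}
On the other hand, $\|P_3r\|\le1$ implies $\langle r,y\rangle\le\|y\|+\|r\|\,\|y-P_3y\|$. Hence
\begin{equation}\label{far}
\|y-P_3y\|\ge c_\rho\min_k\|u_k\| .
\end{equation}

Let $a(t)$ be a turning point of $X_3$ nearest to $t$. By Lemma~\ref{dirac}, the element $\Pi\int_0^1Z'(t)\delta_{a(t)}\,dt$ lies in $V_3$, within distance $C_\gamma h^{\gamma-1/2}\|Z'\|_{L^1}$ of $y$. Under \eqref{mesh}, this contradicts \eqref{far}.

The derivation of \eqref{far} is unchanged for the finite-dimensional subspaces. The distance from $y$ to the third of them converges to $\|y-P_3y\|$, which proves the last assertion.
\end{proof}

\subsection{Oscillatory estimates}\label{osc}

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\cdot|_0$ be the $L^2$ norm for the uniform probability measure on $\mathbb T$. For a mean-zero function $g(x)=\sum_{m\ne0}g_me^{imx}$, define
\[
|g|_z^2=\sum_{m\ne0}|m|^{2z}|g_m|^2,\qquad\tilde g(x)=\sum_{m\ne0}|m|^{-2\gamma}g_me^{imx}.
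\]
Note that $|\tilde g|_\gamma=|g|_{-\gamma}$. Put $\ell=\sqrt\kappa/(4L)$. Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, $\zeta=1$ on $[\ell,1-\ell]$, $|\zeta'|\le C/\ell$ and $|\zeta''|\le C/\ell^2$.

\begin{lemma}\label{twoscale}
Let $\omega=\theta'$ satisfy Assumption~\ref{slow}, let $\eta$ be $L$-regular, and let $0\le\gamma\le1$. For every real mean-zero trigonometric polynomial $g$:
\begin{enumerate}
\item[(i)] $\|\eta g(\theta)\|_0\le(1+C\kappa)\|\eta\|_0|g|_0$;
\item[(ii)] $\|\eta\omega^\gamma g(\theta)\|_{-\gamma}\le(1+C\sqrt\kappa)\|\eta\|_0|g|_{-\gamma}$;
\item[(iii)] $\|\zeta\eta\omega^{-\gamma}g(\theta)\|_\gamma\le(1+C\sqrt\kappa)\|\eta\|_0|g|_\gamma$;
\item[(iv)] $\int_0^1\zeta\eta^2g(\theta)\tilde g(\theta)\,dt\ge(1-C\sqrt\kappa)\|\eta\|_0^2|g|_{-\gamma}^2$.
\end{enumerate}
Suppose in addition that $\chi:[0,1]\to[0,1]$ is smooth, that $\theta\bmod2\pi$ is injective on its support, and that $g_m=0$ for $|m|\le\|\chi'\|_\infty$. Then
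\begin{enumerate}
\item[(v)] $\|\chi\zeta\eta\omega^{-\gamma}g(\theta)\|_\gamma\le C\sqrt\kappa\,\|\eta\|_0|g|_\gamma$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{upper}}\label{pfupper}

Write $\varepsilon=\kappa^{1/4}$. All $O(\cdot)$ terms have absolute constants. We may assume that $\varepsilon$ is small, since otherwise the claims are trivial.

\begin{proof}[Proof of part (a)]
Let $\mathcal G$ be the completion of the real mean-zero trigonometric polynomials in the norm $|g|=|g|_{-\gamma}$. Put $\eta_k=\omega_k^{-\gamma}/\|\omega_k^{-\gamma}\|_0$, and define
\[
A_kg=\eta_k\omega_k^\gamma\,g(\theta_k),\qquad B_kg=\zeta\eta_k\omega_k^{-\gamma}\,\tilde g(\theta_k).
\]
Note that $A_kg$ is a constant multiple of $g(\theta_k)$. By Lemma~\ref{twoscale}, these maps extend to $A_k:\mathcal G\to H^{-\gamma}$ and $B_k:\mathcal G\to H^\gamma$ with norms at most $1+O(\varepsilon^2)$, and
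\[
(A_kg,B_kg)\ge\{1-O(\varepsilon^2)\}|g|^2 .
\]
By Lemma~\ref{twoscale}(i), the formula for $B_kg$ holds almost everywhere for all $g\in\mathcal G$, and the formula for $A_kg$ holds for mean-zero $g\in L^2(\mathbb T)$.

Let $R:H^{-\gamma}\to H^\gamma$ be the isometry defined by $\langle h,u\rangle=(h,Ru)$. Expanding the square gives $\|RA_kg-B_kg\|_\gamma^2=O(\varepsilon^2)|g|^2$. Therefore, for all $h\in H^{-\gamma}$,
\begin{equation}\label{riesz}
\|A_kg\|=\{1+O(\varepsilon)\}|g|,\qquad\langle h,A_kg\rangle=(h,B_kg)+O(\varepsilon)\|h\|\,|g| .
\end{equation}

For $k\ne l$, the function $\eta=\sqrt{\eta_k\eta_l}$ is $L$-regular and satisfies $\|\eta\|_0^2\le\mu_\gamma$. For trigonometric polynomials $g$ and $q$ we can redistribute the weights:
\[
(A_lq,B_kg)=\big(\eta\omega_l^\gamma q(\theta_l),\ \zeta\eta\omega_k^{-\gamma}\tilde g(\theta_k)\big).
\]
Lemma~\ref{twoscale}(ii)--(iii), \eqref{riesz} and continuity give, for all $g,q\in\mathcal G$,
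\begin{equation}\label{cross}
|\langle A_lq,A_kg\rangle|\le\{\mu_\gamma+O(\varepsilon)\}|q|\,|g| .
\end{equation}

Finally, let $G$ be the mean-zero primitive of $\tilde g$, so that $|G|_0\le|g|$. Then $(1,B_kg)=-\int(\zeta\eta_k\omega_k^{-\gamma-1})'G(\theta_k)\,dt$, and the derivative in the integrand is bounded in absolute value by $C\sqrt\kappa\,\eta_k$. Hence
\begin{equation}\label{const}
\langle1,A_kg\rangle=O(\varepsilon)|g| .
\end{equation}
Since $\|1\|\ge1/\sqrt{12}$, applying $\Pi$ changes the cosine between $A_kg$ and $A_lq$ by $O(\varepsilon)$. Every $f(\cos\theta_k)$ is a constant plus an element of $A_k\mathcal G$, so (a) follows.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $X^j\to X^0$ in $C^3$. It suffices to show that $\limsup_j\rho_\gamma(X^j)\le\mu_\gamma+O(\varepsilon)$. We make no attempt to control $f(X_k^j)$ near the turning points, and instead allow arbitrary functions there.

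\medskip\noindent\emph{Step 1: absorbing the perturbation into the phase.}
Fix a small $d>0$. On the set where $\operatorname{dist}(\theta_k,\pi\mathbb Z)\ge d/4$, the cosine has smooth local inverses. On this set, for large $j$, we can therefore write $X_k^j=\cos\vartheta_k^j$ with $\vartheta_k^j\to\theta_k$ in $C^3$. Use a fixed smooth cutoff to join $\vartheta_k^j$, on $\{\operatorname{dist}(\theta_k,\pi\mathbb Z)\ge d/2\}$, to $\theta_k$, on $\{\operatorname{dist}(\theta_k,\pi\mathbb Z)\le d/3\}$. Letting $d=d_j\to0$ slowly enough, we obtain phases $\theta_k^j\to\theta_k$ in $C^3$ such that
\[
X_k^j=\cos\theta_k^j\quad\text{outside}\quad E_k^j=\{t:\operatorname{dist}(\theta_k^j(t),\pi\mathbb Z)<d_j\}.
\]
Every neighborhood of $T_k$ contains $E_k^j$ for large $j$. The new phases eventually satisfy Assumption~\ref{slow} with $(2L,8\kappa)$, and their values of $\mu_\gamma$ converge to the original one. So \eqref{riesz}--\eqref{const} hold for the corresponding operators $A_k^j$ and $B_k^j$ when $j$ is large.

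\medskip\noindent\emph{Step 2: a stable decomposition.}
Let $D_k^j$ be the closure in $H^{-\gamma}$ of the $L^2$ functions that vanish outside $E_k^j$. Let $\mathcal N^j$ be the closure in $\mathcal G$ of the functions $q-\bar q$, where $q\in L^2(\mathbb T)$ vanishes outside $\{\operatorname{dist}(x,\pi\mathbb Z)<d_j\}$ and $\bar q$ is its mean. The operator $A_k^j$ maps $\mathcal N^j$ into the closed subspace $D_k^j+\mathbb R1$. Also, $f(X_k^j)-f(\cos\theta_k^j)\in D_k^j$ for every continuous $f$. Hence
\begin{equation}\label{decomp}
f(X_k^j)=\text{constant}+A_k^jg+b,\qquad g\perp\mathcal N^j,\quad b\in D_k^j .
\end{equation}
Orthogonality to $\mathcal N^j$ means that $\int_{\mathbb T}\tilde gq=0$ for all $q$ as above. Thus $\tilde g=0$ almost everywhere within distance $d_j$ of $\pi\mathbb Z$. So $B_k^jg$ vanishes on $E_k^j$, and $(b,B_k^jg)=0$. By \eqref{riesz},
\begin{equation}\label{stable}
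\|A_k^jg+b\|^2\ge\{1-O(\varepsilon)\}(|g|^2+\|b\|^2).
\end{equation}

\medskip\noindent\emph{Step 3: the turning-point terms vanish weakly.}
We claim that every bounded sequence $b_k^j\in D_k^j$ converges weakly to zero. This is where we need $\gamma\le1/2$. A subsequential weak limit $b$ annihilates $C_c^\infty((0,1)\setminus T_k)$. Since $b\in H^{-1}$, it is the derivative of an $L^2$ function, which must be locally constant off $T_k$. Hence $b=\sum_{a\in T_k}\beta_a\delta_a$. The points $a$ are distinct and lie in $(0,1)$, so
\[
\frac1N\sum_{m\le N}(b,e_m)^2\longrightarrow\sum_a\beta_a^2 .
\]
As $\sum_mm^{-2\gamma}(b,e_m)^2<\infty$ and $2\gamma\le1$, summation by parts forces all $\beta_a$ to vanish. This proves the claim.

It follows that, for such sequences and $k\ne l$,
\begin{equation}\label{bb}
\langle b_k^j,1\rangle\to0,\qquad\langle b_k^j,b_l^j\rangle\to0 .
\end{equation}
To verify the second limit, note that the inner product has kernel $K(t-u)-K(t+u)$, where $K(x)=\sum_m(\pi m)^{-2\gamma}\cos(\pi mx)$. The distribution $K$ is smooth off $2\mathbb Z$, because $(1-\cos\pi x)^NK(x)$ has Fourier coefficients of order $m^{-2N}$ for every $N$. Multiply the kernel by fixed cutoffs in $t$ and $u$, equal to one near $T_k$ and $T_l$ respectively, with disjoint compact supports in $(0,1)$. For large $j$, this does not change $\langle b_k^j,b_l^j\rangle$. The new kernel is smooth and compactly supported, so it defines a compact operator $H^{-\gamma}\to H^\gamma$. The limit now follows from weak convergence.

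\medskip\noindent\emph{Step 4: the turning points of one variable against the oscillations of another.}
Let $k\ne l$, and let $b^j\in D_k^j$ and $g^j\in\mathcal G$ have norms at most $2$. By Assumption~\ref{position}, there is a smooth $\chi$ with values in $[0,1]$, equal to one near $T_k$, such that $\theta_l^j\bmod2\pi$ is injective on its support for all large $j$. Split $g^j=g^j_{\rm lo}+g^j_{\rm hi}$, where $g^j_{\rm lo}$ contains the frequencies $|m|\le\|\chi'\|_\infty$.

The functions $B_l^jg^j_{\rm lo}$ are bounded in $H^1$, and hence precompact in $H^\gamma$. By Step~3, $(b^j,B_l^jg^j_{\rm lo})\to0$. For large $j$ we have $\chi=1$ on $E_k^j$, so Lemma~\ref{twoscale}(v) gives
\[
(b^j,B_l^jg^j_{\rm hi})=(b^j,\chi B_l^jg^j_{\rm hi})=O(\varepsilon^2).
\]
Together with \eqref{riesz}, this shows that
\begin{equation}\label{ab}
\limsup_j|\langle b^j,A_l^jg^j\rangle|=O(\varepsilon).
\end{equation}

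\medskip\noindent\emph{Step 5: conclusion.}
Take any sequences of unit vectors $h_k^j=A_k^jg_k^j+b_k^j$ of the form appearing in \eqref{decomp}. By \eqref{stable}, $|g_k^j|$ and $\|b_k^j\|$ are at most $1+O(\varepsilon)$. Combining \eqref{cross}, \eqref{const}, \eqref{bb} and \eqref{ab}, we obtain, for $k\ne l$,
\[
\limsup_j|\langle h_k^j,h_l^j\rangle|\le\mu_\gamma+O(\varepsilon),\qquad\limsup_j|\langle h_k^j,1\rangle|=O(\varepsilon).
\]
Applying $\Pi$ therefore changes the cosines by $O(\varepsilon)$. By \eqref{decomp}, every $\Pi f(X_k^j)$ is a multiple of some $\Pi h_k^j$, and there are finitely many pairs $(k,l)$. This proves (b).
\end{proof}

\subsection{Proofs of Corollary~\ref{many} and Propositions~\ref{consistent}--\ref{three}}\label{pfrest}

\begin{proof}[Proof of Corollary~\ref{many}]
Let $Q=\lceil8/\epsilon\rceil$ and $N=\lceil C_\epsilon\log p\rceil$. Draw $p$ words of length $N$ uniformly from an alphabet of size $Q$. By Hoeffding's inequality and a union bound, with positive probability any two agree in at most $\epsilon N/4$ positions. Fix such words.

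Divide $[0,1]$ into $N$ equal blocks, each with $Q$ equal cells. Word $k$ selects one cell in each block. Fix a nonnegative $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=Q$, and let $a_k$ be the sum of copies of $\phi$, with time rescaled to fit the selected cells. Then $\|a_k\|_0=1$ and $(a_k,a_l)\le\epsilon/4$. Set $\tau=\epsilon/12$ and
\[
\omega_k=w(a_k+\tau)^{-1/\gamma}.
\]
We have $\mu_\gamma\le\epsilon/4+2\tau+\tau^2\le\epsilon/2$. Each $\omega_k$ is $L$-regular with $L=C_{\gamma,\epsilon}\log p$, and $\omega_k/w$ is bounded above and below by positive constants depending on $(\gamma,\epsilon)$. Taking $w$ to be a large multiple of $L^2$ makes $C\kappa^{1/4}\le\epsilon/2$. Arrange Assumption~\ref{position} with $\alpha_k\in[1,2]$ and apply Theorem~\ref{upper}. Each $X_k^0$ has at most $C_{\gamma,\epsilon}\log^2p$ turning points. They are simple and interior, so their number is unchanged by small perturbations.
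\end{proof}

\begin{proof}[Proof of Proposition~\ref{consistent}]
We use the standard coherence argument (Tropp, 2006; Wainwright, 2009). In this proof $V_k=V_\gamma(\hat X_k)$. Write $\Pi\hat Z'=\sum_{k\in S}u_k+e$ with $u_k=\Pi f_k(\hat X_k)$. With probability tending to one,
\[
\rho_\gamma(\hat X)\le1/(4s),\qquad\|e\|\le\lambda/2,\qquad\min_{k\in S}\|u_k\|>2\lambda .
\]
On this event, $\|\sum_Sx_k\|^2\ge\frac34\sum_S\|x_k\|^2$ for $x_k\in V_k$. So $\sum_SV_k$ is closed, and the problem restricted to $S$ has a unique minimizer $v$.

Write $e=\sum_Sx_k+e_\perp$, with $x_k\in V_k$ and $e_\perp$ orthogonal to $\sum_SV_k$. Then $\|x_k\|\le\lambda/\sqrt3$. Put $r_k=(u_k+x_k-v_k)/\lambda$. Optimality gives $\|P_k\sum_Sr_l\|\le1$ for $k\in S$, whence $\max_k\|r_k\|\le4/3$. It follows that $\|v_k-u_k\|<2\lambda$, so $v_k\ne0$ for $k\in S$.

For $k\notin S$, the projection onto $V_k$ of the residual $\lambda\sum_Sr_l+e_\perp$ has norm at most $\lambda/3+\lambda/2<\lambda$. Thus $v$, extended by zero, solves \eqref{crit}. All minimizers have the same residual, so all vanish off $S$ and coincide with $v$.
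\end{proof}

\begin{proof}[Proof of Proposition~\ref{separate}]
Take nonzero, nonnegative smooth bumps $a_1,a_2,a_3$ with disjoint supports, and let $\omega_k=w_k(a_k+\tau)^{-2}$. Neither $\mu_{1/2}$ nor $\mu_1$ depends on the $w_k$, and both tend to zero with $\tau$. Fix $\tau$ small. Then the bounds of Theorem~\ref{upper} are at most $1/8$, for both $\gamma=1/2$ and $\gamma=1$, whenever all the $w_k$ are large.

Fix $w_1$ and $w_2$, and put $X_k=\cos\theta_k$. Choose $h$ satisfying \eqref{mesh} with $\gamma=1$ and $\rho=1/8$. Then take $w_3$ so large that $X_3$ turns in every interval of length $h/2$. A small change of the phases arranges Assumption~\ref{position} and preserves \eqref{mesh}. Finally, replace $X_3$ by a nearby smooth generic function, staying in the neighborhood given by Theorem~\ref{upper}(b) for $\gamma=1/2$.

Theorem~\ref{upper}(a) gives $\rho_1(X_1,X_2)\le1/8$, so Theorem~\ref{fail} applies for $\gamma=1$. The claims for $\gamma=1/2$ follow from Proposition~\ref{consistent} and its proof, with $e=0$ for exact inputs.
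\end{proof}

\begin{proof}[Proof of Proposition~\ref{three}]
Fix a small $\tau>0$ and large integers $m$ and $N$. Let $\nu:[0,1]\to[1,m]$ be smooth, equal to $1$ on $I_1=[0,(1-\tau)/2]$ and to $m$ on $I_2=[(1+\tau)/2,1]$. Define
\[
\theta_1(t)=w\int_0^t\nu\,du,\qquad\theta_2(t)=w\int_0^t\frac m\nu\,du .
\]
Then $\mu_{1/2}\le2m^{-1/2}/(1-\tau)$, and Assumption~\ref{slow} holds with $\kappa\to0$ as $w\to\infty$. On $I_1$ we have $\theta_2=m\theta_1$. On $I_2$, the difference $\theta_1-m\theta_2$ is a constant proportional to $w$. We let $w\to\infty$ through values for which this constant is in $2\pi\mathbb Z$.

The function $g(x)=\sum_{i=0}^{N-1}\cos(m^ix)$ is a polynomial in $\cos x$. By telescoping, $|g(mx)-g(x)|\le2$, so $|g(\theta_1)-g(\theta_2)|\le2$ on $I_1\cup I_2$. By the Riemann--Lebesgue lemma, $g(\theta_k)$ and $g(\theta_k)^2$ converge weakly to $0$ and $N/2$. Thus \eqref{sine} gives
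\[
1-\rho_0(X^0)^2\le\frac{4+2\tau N}{N/2}+o(1).
\]

Each $\rho_\gamma$ is lower semicontinuous in $X$, being a supremum of cosines that vary continuously. We can therefore arrange Assumption~\ref{position} while keeping $\rho_0>1-\epsilon$. Theorem~\ref{upper}(b) then gives a neighborhood on which $\rho_0>1-\epsilon$ and $\rho_{1/2}<\epsilon$. It contains a generic pair whose coordinates both turn within $C/w$ of $t=1/2$. For this pair, Lemma~\ref{dirac} and \eqref{sine} give $1-\rho_1^2\le C/w$. Lower semicontinuity of $\rho_1$ completes the proof.
\end{proof}

\section{PROOFS OF TECHNICAL LEMMAS}\label{pflemmas}

\subsection{Proof of Lemma~\ref{dirac}}

\begin{proof}
For (i), we have
\[
\|\delta_a-\delta_b\|^2\le2\sum_m(\pi m)^{-2\gamma}\min\{4,\pi^2m^2(a-b)^2\}\le C_\gamma|a-b|^{2\gamma-1}.
\]
Since $\delta_0=0$ in $H^{-\gamma}$, the norms $\|\delta_t\|$ are bounded. The second claim follows from $h=\int h(t)\delta_t\,dt$.

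For (ii), let $d=\min(a,1-a)>0$. Fix a mean-zero $\phi_0\in C_c^\infty(-1,1)$ with $\phi_0(0)=1$, and put $\phi(t)=\phi_0\{(t-a)/d\}$. Then $(\Pi\delta_a,\phi)=1$, while $\|\phi\|_\gamma\le\|\phi\|_0^{1-\gamma}\|\phi\|_1^\gamma\le Cd^{1/2-\gamma}$.

For (iii), let $f_d$ be continuous with values in $[0,1]$, equal to one within distance $d$ of $X_k(a)$ and to zero beyond distance $2d$. Since $X_k''(a)\ne0$, the part of $f_d(X_k)$ near $a$ has integral at least $c\sqrt d$ and is supported within $C\sqrt d$ of $a$. Here the constants depend on $X_k$. By genericity, $X_k$ meets the level $X_k(a)$ at finitely many other times, and has nonzero derivative at each of them. These contribute an integral of order at most $d$. By (i), $f_d(X_k)/\int f_d(X_k)\,dt\to\delta_a$ in $H^{-\gamma}$ as $d\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{twoscale}}

\begin{proof}
We repeatedly use the bounds
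\begin{equation}\label{basic}
\sup\eta^2\le\|\eta\|_0^2+\int|(\eta^2)'|\,dt\le3L\|\eta\|_0^2,\qquad\frac{L^2}\omega\le\kappa,\qquad\frac1{\ell\omega}\le4\sqrt\kappa .
\end{equation}

\medskip\noindent\emph{Part (i).}
We allow complex $g$. Let $Q$ be the periodic primitive of $|g(x)|^2-|g|_0^2$ with $Q(0)=0$, so that $\sup|Q|\le2\pi|g|_0^2$. Integration by parts gives
\[
\|\eta g(\theta)\|_0^2-\|\eta\|_0^2|g|_0^2=\big[\eta^2Q(\theta)/\omega\big]_0^1-\int(\eta^2/\omega)'Q(\theta)\,dt .
\]
By \eqref{basic}, the right side is at most $C\kappa\|\eta\|_0^2|g|_0^2$.

\medskip\noindent\emph{Part (ii).}
We use complex interpolation in the manner of Stein (1956). For $\operatorname{Re}z=0$, part (i) bounds $\|\eta\omega^zg(\theta)\|_0$. For $z=1+iy$, put $b=\eta\omega^{iy}$, and let $G_1$ and $G_2$ be the first and second mean-zero primitives of $g$. Then
\[
\eta\omega^zg(\theta)=\big\{bG_1(\theta)-(b'/\omega)G_2(\theta)\big\}'+(b'/\omega)'G_2(\theta).
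\]
Regularity gives $|b'/\omega|+|(b'/\omega)'|\le C\kappa(1+y^2)\eta$. We also have $|G_2|_0\le|G_1|_0=|g|_{-1}$, $\|U'\|_{-1}\le\|U\|_0$ and $\|U\|_{-1}\le\|U\|_0$. Therefore, by part (i),
\[
\|\eta\omega^zg(\theta)\|_{-1}\le\{1+C\kappa(1+y^2)\}\|\eta\|_0|g|_{-1}.
\]
For a finite sum $\phi=\sum\phi_me_m$, define
\[
g^z(x)=\sum|m|^{z-\gamma}g_me^{imx},\quad\phi^z=\sum(\pi m)^{\gamma-z}\phi_me_m,\quad F(z)=\int\eta\omega^zg^z(\theta)\phi^z\,dt .
\]
The function $F$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$. Moreover, $|g^z|_{-\operatorname{Re}z}=|g|_{-\gamma}$ and $\|\phi^z\|_{\operatorname{Re}z}=\|\phi\|_\gamma$. On both boundary lines, the preceding bounds give
\[
\big|e^{C\sqrt\kappa z^2}F(z)\big|\le e^{C'\sqrt\kappa}\,\|\eta\|_0|g|_{-\gamma}\|\phi\|_\gamma .
\]
The three-lines theorem at $z=\gamma$, followed by duality, proves (ii).

\medskip\noindent\emph{Part (iii).}
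For $z=1+iy$, the function $\zeta\eta\omega^{-z}g(\theta)$ vanishes at the endpoints and has derivative
\begin{equation}\label{deriv}
\zeta\eta\omega^{-iy}g'(\theta)+(\zeta\eta\omega^{-z})'g(\theta),\qquad\text{where }|(\zeta\eta\omega^{-z})'|\le C\sqrt\kappa(1+|y|)\eta .
\end{equation}
By part (i), its $H^1$ norm is at most $\{1+C\sqrt\kappa(1+y^2)\}\|\eta\|_0|g|_1$. For $\operatorname{Re}z=0$, part (i) bounds its $L^2$ norm. Interpolate as in (ii), with weight $\zeta\eta\omega^{-z}$ and with the signs of the exponents in $g^z$ and $\phi^z$ reversed.

\medskip\noindent\emph{Part (iv).}
The function $W=g\tilde g$ has mean $|g|_{-\gamma}^2$. Since $|m|\le(1+|j|)|j-m|$ for $m\ne j$, the Cauchy--Schwarz inequality bounds its Fourier coefficients by $|W_j|\le(1+|j|)^\gamma|g|_{-\gamma}^2$. Hence the mean-zero solution of $Q''=W-|g|_{-\gamma}^2$ satisfies $|Q|_0\le C|g|_{-\gamma}^2$. Two integrations by parts give
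\[
\int\zeta\eta^2\big\{W(\theta)-|g|_{-\gamma}^2\big\}\,dt=\int\big\{(\zeta\eta^2/\omega)'/\omega\big\}'Q(\theta)\,dt .
\]
By \eqref{basic}, the factor multiplying $Q(\theta)$ is bounded in absolute value by $C\kappa\eta^2$. By Cauchy--Schwarz and part (i), the right side is at most $C\kappa\|\eta\|_0^2|g|_{-\gamma}^2$ in absolute value. Finally, $\int(1-\zeta)\eta^2\,dt\le2\ell\sup\eta^2\le C\sqrt\kappa\,\|\eta\|_0^2$.

\medskip\noindent\emph{Part (v).}
By injectivity, a change of variables and \eqref{basic}, every $q\in L^2(\mathbb T)$ satisfies
\[
\int_{\operatorname{supp}\chi}\eta^2|q(\theta)|^2\,dt\le2\pi\sup(\eta^2/\omega)\,|q|_0^2\le6\pi\kappa\|\eta\|_0^2|q|_0^2 .
\]
Repeat the proof of (iii) with $\chi\zeta$ in place of $\zeta$, using this inequality in place of part (i). The derivative is $\chi$ times \eqref{deriv}, plus the term $\chi'\zeta\eta\omega^{-z}g(\theta)$. The restriction on frequencies gives $\|\chi'\|_\infty|g|_0\le|g|_1$, which controls this term. The bounds on the two boundary lines are therefore $C\sqrt\kappa\,\|\eta\|_0|g|_0$ and $C\sqrt\kappa(1+|y|)\|\eta\|_0|g|_1$. The map $g\mapsto g^z$ preserves the restriction on frequencies. The three-lines theorem, now with the factor $e^{z^2}$, proves (v).
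\end{proof}

\end{document}
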